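# The Memory Needed For Stationary Point Problems With Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the stationary point problem for a bounded Lipschitz function, not necessarily monotone, on a polytope of fixed dimension $n$. Each evaluation returns an independent unbiased estimate of bounded variance. The following bounds hold up to powers of $\log(1/\epsilon)$. For $n\ge4$ the optimal number of evaluations for finding an $\epsilon$-stationary point is $\epsilon^{-(n+1)}$, and $\epsilon^{-(n-3)}$ bits of memory are necessary and sufficient to attain it. In these dimensions an algorithm with polylogarithmic memory needs at least $\epsilon^{-(n+2)+5/(n+2)}$ evaluations, while exhaustive search takes $\epsilon^{-(n+2)}$. The lower bounds apply to all adaptive randomized algorithms. For $n=2,3$, in contrast, $\epsilon^{-(n+1)}$ evaluations suffice with polylogarithmic memory.

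## 1. Introduction

Let $K$ be an $n$-dimensional polytope, and let $f:K\to R^n$ be 1-Lipschitz with $\|f\|\le1$. Write $K_x^*$ for the normal cone of $K$ at $x$. We call $x\in K$ an $\epsilon$-stationary point if

$$\operatorname{dist}(f(x),K_x^*)\le\epsilon. \tag{1.1}$$

Since monotonicity is not assumed, the problem includes the approximation of Brouwer fixed points.

The continuous deformation algorithm of Eaves and Saigal [8] solves such problems by following a path through finer and finer simplices. Dai and Yamamoto [7] developed it for polytopes. They pointed out that data generated during the run must be remembered because the path may come back. Keeping all of these data is impractical, so they combined their algorithm with restarts. This raises the question of how much *any* efficient algorithm has to remember.

With exact function values the answer is very little, because a forgotten label can be computed again. The optimal number of evaluations is then of order $\epsilon^{-(n-1)}$, see [11,5,6], and it is attained by a subdivision search which keeps only a few counters.

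The question becomes serious when the values come from observations which cannot be replayed. Stochastic approximation [15] stores a few vectors, but its guarantees rest on conditions of monotonicity type; see [1] for recent work. Sample-path methods [10] can use a deterministic algorithm, but need a reproducible approximation of $f$. We show that from dimension four on, no algorithm has both the small memory of the first approach and the optimal number of evaluations.

Fix $n$ and $K$, and suppose that evaluations are independent and unbiased with variance at most one. Let $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\epsilon)$. We prove the following.

(A) If $n\ge4$, every algorithm with $S$ bits of memory needs

$$\tilde\Omega\Big(\epsilon^{-(n+1)}\max\big\{1,\ (\epsilon^{-(n-3)}/S)^{1/(n+2)}\big\}\Big)$$

evaluations in the worst case (Theorem 3.3.2).

(B) If $n\ge2$ and $1\le\ell\le1/\epsilon$, there is an algorithm with $\tilde O(1+\ell^{\,n-3})$ bits and $\tilde O(\epsilon^{-(n+2)}/\ell)$ evaluations (Theorem 4.2).

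With $\ell=1/\epsilon$, these determine for $n\ge4$ both the optimal number of evaluations and the memory needed to attain it. For smaller memory they leave a gap, since the exponent $1/(n+2)$ in (A) corresponds to $1/(n-3)$ in (B).

Trade-offs between memory and queries are known for learning [14] and for convex optimization in high dimension [13]. We know of no earlier one for fixed points. The obstacle here is topological: the degree of a map is a sum of local terms, and the sum is correct only if neighbouring terms use the same function values.

Several tools are borrowed. Hiding a path in a vector field goes back to [11], and symmetrization by cycles is used for communication bounds in [9]. Lemma 2.2 is a sequential variant of the Fisher information bound in [3]. The rarely informative oracle of Lemma 3.1.2 is as in [2], and the random thresholds of Section 4 follow an idea of [17].

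Section 2 gives the model and two preliminary results. We prove (A) in Section 3 and (B) in Section 4.

## 2. Preliminaries

Throughout, $\epsilon$ is sufficiently small and $L=\log(1/\epsilon)$. The letters $C$ and $c$ denote positive constants which depend only on $n$ and $K$ and may change from line to line. For probability vectors and their derivatives, $\|\cdot\|$ is the $\ell_1$ norm.

DEFINITION 2.1. An *oracle* for $f$ assigns to each $x\in K$ the distribution of a random vector $Y$ with $EY=f(x)$ and $E\|Y-f(x)\|^2\le1$. Each evaluation at $x$ is a fresh draw from this distribution.

DEFINITION 2.2. An *$(S,T)$-algorithm*, where $S\ge1$, has at most $2^S$ states. At step $t=1,\dots,T$ it chooses a point from $t$ and its state, and evaluates there. It then chooses a new state from $t$, the old state and the answer. The output is chosen from the last state. These rules may be randomized and need only be measurable. The algorithm *solves the problem* if, for every $f$ as in Section 1 and every oracle for $f$, the output satisfies (1.1) with probability at least $2/3$.

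We use the classical fact that $\pi_n(\mathbb S^{n-1})=Z/2$ for $n\ge4$, and the following theorem.

THEOREM 2.1. Let $n\ge4$ and let $X$ be a finite complex of dimension at most $n$. Two homotopic $\lambda$-Lipschitz maps $X\to\mathbb S^{n-1}$, with $\lambda\ge1$, are joined by a homotopy which is $C(X,n)\lambda$-Lipschitz on $X\times[0,1]$.

Proof. See Chambers, Dotterrer, Manin and Weinberger [4]. Their theorem covers all odd-dimensional target spheres of dimension at least 3, and $\mathbb S^{2k}$ when $\dim X\le4k-2$. □

In particular, consider a null-homotopic $\lambda$-Lipschitz map into $\mathbb S^{n-1}$ from the boundary of a unit cube of dimension $n$ or $n+1$. It has a $C\lambda$-Lipschitz extension to the cube which is constant on the concentric cube of half the size.

A *Gaussian query* to a field $F$ at $x$ returns $F(x)+\xi$, where $\xi$ is a fresh standard normal vector.

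LEMMA 2.2. Let a field $F_\tau$ depend on parameters $\tau_1,\dots,\tau_r\in[0,1]$. Suppose that each value $F_\tau(x)$ depends on at most one parameter and is $\lambda$-Lipschitz in it. Consider a deterministic procedure which makes a bounded number of adaptive Gaussian queries from a finite set of points. Suppose that on every run at most $m$ queries are at points whose value depends on a parameter. If the result $X$ takes at most $2^S$ values, then its law $P$ satisfies

$$\sum_i\|\partial P/\partial\tau_i\|\le\lambda\sqrt{2mS}\quad\text{for almost every }\tau.$$

Proof. The law $P$ is a smooth function of finitely many values of $F_\tau$, and these are differentiable at almost every $\tau$. Let $x_t$ and $\xi_t$ be the point and the error of query $t$. Differentiating the normal densities gives

$$\partial P(q)/\partial\tau_i=E[Z_i;\,X=q],\qquad Z_i=\sum_t\xi_t\cdot\frac{\partial F_\tau}{\partial\tau_i}(x_t).$$

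Let $e_i(q)$ be the sign of this derivative and put $M_q=\sum_ie_i(q)Z_i$. The sum to be bounded equals $EM_X$, which is at most $E\max_qM_q$.

Each $M_q$ is a martingale sum with at most $m$ nonzero increments, each conditionally normal with variance at most $\lambda^2$. Hence $Ee^{uM_q}\le e^{u^2\lambda^2m/2}$ for $u>0$. Jensen's inequality gives $E\max_qM_q\le S/u+u\lambda^2m/2$. Minimizing over $u$ proves the lemma. □

## 3. A Lower Bound

In this section $n\ge4$. We construct two random fields whose stationary points are at different places and which differ only along a thin random path. An algorithm with enough evaluations will meet this path many times. We show that a small memory is nearly insensitive to the position of the path, and deduce that these meetings do not reveal which field is being evaluated.

### 3.1. Random Vector Fields

Let $W=C_0L^6$ with $C_0$ large, and let $N$ be an integer of order $1/(\epsilon W)$, to be fixed in Lemma 3.1.2. Put

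$$V=\{0,\dots,4N\}^n,\qquad V_0=\{N,\dots,2N-1\}^n.$$

Distances in $V$ are taken in the maximum norm. The *cell* of $v\in V$ is the unit cube centered at $v$, and $Q$ is the union of the cells. A *block* consists of $2^n$ cells with a common corner.

A *flow* is an integer 1-chain on the edges of the lattice $V$. We identify a path with its unit flow. We write $[u,v]$ for the path from $u$ to $v$ which adjusts the coordinates in the order $1,\dots,n$. A *configuration* $\omega$ consists of a flow and one bit for each cell.

**The field of a configuration.** For each integer $j$ fix a $C(|j|+1)$-Lipschitz map $\psi_j$ of degree $j$ from the unit $(n-1)$-cube to $\mathbb S^{n-1}$, equal to a fixed pole on the boundary. Take $\psi_0$ constant. On the facet crossed by an edge with flow $j$ we put $\psi_j$. The facets in $\partial Q$ carry flow zero, except for one facet of the cell of $0$, which carries one unit into $Q$. We choose the orientations so that the degree on the boundary of each cell is $(-1)^n$ times its net inflow.

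A cell is *regular* if its net inflow is zero and the flows on its facets have absolute value at most $W$. For a regular cell, Theorem 2.1 gives a $CW$-Lipschitz extension with values in $\mathbb S^{n-1}$. We obtain a second one by inserting a fixed representative of the nonzero class of $\pi_n(\mathbb S^{n-1})$ where the first is constant. The bit of the cell selects one of the two. In an irregular cell we interpolate linearly to the value $0$ at the center. All these choices are made as functions of the cell and the flows on its facets.

The field on $\partial Q$ is the same for all configurations. It has degree $(-1)^n$, as does the unit field pointing towards the center of $Q$. Let $2Q$ be the concentric cube of twice the size. Applying Theorem 2.1 after scaling $Q$ to unit size, we join these two fields by a $C$-Lipschitz unit field on $2Q\setminus Q$. Outside $2Q$ we use the inward unit field.

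**Moves.** A *move* $M$ in a block $B$ adds to the flow either nothing or the boundary of an oriented unit lattice square in $B$, and flips the bits of a specified set of cells of $B$. Each block has a bounded number of moves. The fields of $\omega$ and $M\omega$ agree outside the interior of $B$. We define fields $H_\tau$ on $B$, for $0\le\tau\le1$, as follows.

(1) If some cell of $B$ is irregular in $\omega$ or in $M\omega$, we interpolate linearly between the two fields.

(2) Otherwise, if the two fields are homotopic relative to $\partial B$ as maps into $\mathbb S^{n-1}$, we take a $CW$-Lipschitz such homotopy. It exists by Theorem 2.1, and we choose it as a function of $M$ and of the bits and facet flows of the cells of $B$.

(3) In the remaining case, $H_\tau$ is the field of $\omega$ for every $\tau$.

In cases (1) and (2) we say that $M$ is *allowed* at $\omega$. Flipping the bit of a regular cell changes the difference class in $\pi_n(\mathbb S^{n-1})=Z/2$. Therefore:

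> **(3.1.1)** If a move is prescribed except for whether one given cell of its block is flipped, at least one of the two choices is allowed.

A *decoration* $D$ is a set of moves whose blocks have no cell in common, together with a number $\tau_M\in[0,1]$ for each $M\in D$. The field $F_{\omega,D}$ is obtained from that of $\omega$ by using $H_{\tau_M}$ on the block of each $M\in D$. It has norm at most one.

We always draw the set of moves uniformly from all possible sets, and the numbers $\tau_M$ independently and uniformly. The purpose of $D$ is to make a partly completed move a typical feature of the field.

We assign each point of $Q$ to one cell containing it. The point is *near* a path if the center of that cell is within distance 1 of a vertex of the path. Points outside $Q$ are near no path. The construction gives:

> **(3.1.2)** If $\omega$ and $\omega'$ differ only in the edges and bits along a path, then $F_{\omega,D}$ and $F_{\omega',D}$ agree at every point not near that path.

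**Random configurations.** A *dyadic rectangle* is a product of two dyadic intervals of integer length and $n-2$ integer points, in any order, contained in $[0,4N]^n$. For $z\in V_0$ let $\mu_z$ be the law of the configuration with independent fair bits and flow

$$[0,z]+\sum_Rg_R\,\partial R.$$

Here $R$ runs over the dyadic rectangles, and the $g_R$ are independent integers with $\Pr(g_R=j)$ proportional to $e^{-|j|/L^3}$. The only cell with nonzero net inflow is that of $z$.

LEMMA 3.1.1. Let $z,z'\in V_0$, and let $\gamma$ be a path in $V$ from $z$ to $z'$ with at most $10n$ straight segments. Draw a configuration from $\mu_z$, add $\gamma$, and flip any fixed set of bits. The resulting law lies between $\frac12\mu_{z'}$ and $2\mu_{z'}$.

Proof. Project the closed path $[0,z]+\gamma-[0,z']$ successively onto the coordinate hyperplanes. At each projection, each segment sweeps at most one rectangle. Thus the closed path is a signed sum of $O(1)$ rectangle boundaries, and hence of $O(L^2)$ dyadic ones. The corresponding shift of $(g_R)$ changes its probability by a factor at most $e^{CL^2/L^3}\le2$. Flipping bits does not affect their law. □

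LEMMA 3.1.2. Suppose an $(S,T)$-algorithm solves the problem. Then there is a deterministic procedure with at most $2^S$ states and at most $T_0$ Gaussian queries, where $T_0\le C\epsilon^2T+1$, with the following property. If $z$ is uniform in $V_0$, $\omega$ is drawn from $\mu_z$, and $D$ is independent, then its last query to $F_{\omega,D}$ is near $z$ with probability at least $0.6$.

Proof. Each edge lies on the boundary of $O(L^2)$ dyadic rectangles. With probability at least $0.99$ all $|g_R|$ are $O(L^4)$, so that all flows have absolute value at most $W-1$. In this event $F=F_{\omega,D}$ is $CW$-Lipschitz, and it has norm one outside the interiors of the blocks containing the cell of $z$.

Scale the cells to side $CW\epsilon$, so that $f=2\epsilon F$ is 1-Lipschitz. Choose $N$ of order $1/(\epsilon W)$ so that a translate of the scaled $2Q$ lies in the interior of $K$. On $\partial K$ the vector $f(x)$ points towards an interior point, so its distance from $K_x^*$ is $2\epsilon$. Every $\epsilon$-stationary point is therefore near $z$.

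Let $p=4(n+1)\epsilon^2$. With probability $p$ the oracle answers $2\epsilon(F(x)+\xi)/p$, and otherwise it answers $0$. The answer has mean $f(x)$ and second moment at most one.

Regard the coin tosses of this oracle as part of the algorithm. With probability at least $0.99$ they require at most $100pT$ Gaussian queries; otherwise we give up. Append the output as a last query. The success probability is at least $0.6$, and by averaging we can fix all coin tosses so that this remains true. □

### 3.2. Moving the Stationary Point

Fix the procedure of Lemma 3.1.2. Let $z,z',y$ be independent and uniform in $V_0$, and let $\Gamma$ be $[z,y]$ followed by the reverse of $[z',y]$. Each segment of $[z,y]$ has $n-1$ independent uniform transverse coordinates. Hence, for fixed $v$ and $r\ge1$,

$$\Pr(v\text{ is within distance }r\text{ of }[z,y])\le C(r/N)^{n-1}. \tag{3.2.1}$$

LEMMA 3.2.1. $T_0\ge cN^{n-1}$.

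Proof. Draw $\omega$ from $\mu_z$. Consider the event that some query is near $\Gamma$ and the first such query is near $[z,y]$. By (3.1.2) it has the same probability for $\omega$ and for $\omega+\Gamma$.

The run on $\omega$ is independent of $(z',y)$, so by (3.2.1) this probability is at least $0.6-CT_0/N^{n-1}$. A run under $\mu_{z'}$ is independent of $(z,y)$, so by Lemma 3.1.1 the probability is at most $2CT_0/N^{n-1}$. □

Put $\kappa=\max\{1,T_0/N^{n-1}\}$ and

$$\rho=\lfloor c_1N/\kappa\rfloor,\qquad m=\lceil C_1\kappa\rho^{n-1}\rceil,\qquad\Delta=\lfloor c_2\rho^{n-1}/\kappa\rfloor. \tag{3.2.2}$$

The constants $c_1\le1/2$ and $C_1\ge1$ are chosen in Lemma 3.2.2, and $c_2\le1$ in Theorem 3.3.2. Until that theorem we assume $\Delta\ge1$. This implies $\rho\ge1$ and $\kappa\le N$.

For $a,b\in A=\{0,\dots,\rho-1\}^n$ define

$$\eta_z(a,b)=[z,z+a]+[z+a,z+b],\qquad\gamma(a,b)=\eta_z(a,b)+\Gamma_b-\eta_{z'}(a,b),$$

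where $\Gamma_b$ is the translate of $\Gamma$ by $b$. Thus $\gamma(a,b)$ is a path from $z$ to $z'$. We call $\Gamma_b$ its *body* and the other two parts its *ends*.

For $s=(a,b,e)\in A\times A\times\{0,1\}$, let $\omega\pm s$ be obtained from $\omega$ by adding $\pm\gamma(a,b)$ and, if $e=1$, flipping the bit at $z+a$. Our basic experiment draws $\omega$ from $\mu_z$, a uniform $s$, and $D$, independently, and puts $\omega'=\omega+s$. By Lemma 3.1.1:

> **(3.2.3)** The law of $(\omega',s,D)$ is within a factor 2 of the product law in which $\omega'$ is drawn from $\mu_{z'}$.

We now stop the procedure before it can examine either half of the path too closely. The *tube of $z$* consists of the cells whose centers are within distance $\rho+1$ of $[z,y]$. Let $w_z(x)$ be the fraction of pairs $(a,b)$ for which $x$ is near $\eta_z(a,b)$. *Alarm $z$* is raised if the next query would bring

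- the number of queries in the tube of $z$ above $m$, or
- the sum of $w_z$ over the queries above $1/400$.

Alarm $z'$ is defined in the same way. The run stops at the first alarm without making that query, and ties count as alarm $z$. Its *outcome* is alarm $z$, alarm $z'$ or no alarm. These rules do not depend on $s$.

LEMMA 3.2.2. For suitable $c_1$ and $C_1$ we can fix $z,z',y$ so that the outcome alarm $z$ is more probable on $\omega$ than on $\omega'$ by at least $1/2$.

Proof. We have $\sum_zw_z(x)\le C\rho$ for every $x$. For an unstopped run independent of $(z,y)$, the expected sum of $w_z$ is therefore at most $CT_0\rho/N^n\le Cc_1$. By (3.2.1), the expected number of its queries in the tube of $z$ is at most $C\kappa\rho^{n-1}$. By Markov's inequality we can choose $c_1$ and $C_1$ so that such a run meets the condition for alarm $z$ with probability at most $0.02$. The same holds for $z'$.

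A query near $z$ has $w_z=1$. So on average over $z,z',y$, the outcome alarm $z$ has probability at least $0.58$ on $\omega$. By (3.2.3) it has probability at most $0.04$ on $\omega'$. □

From now on $z,z',y$ are fixed, and $\mathcal T$ is the union of the two tubes. At most $2m$ queries are made in $\mathcal T$. Let $J=\lfloor2m/\Delta\rfloor+1$.

Let $X_j$ consist of the step number, the state and the four alarm counters just after the $(j\Delta)$-th query in $\mathcal T$ has been processed. If the run ends earlier, let $X_j$ be its outcome. Thus $X_0$ is constant and $X_J$ is the outcome. For a given field, $X_0,\dots,X_J$ is a Markov chain.

Since $w_z$ and $w_{z'}$ are multiples of $\rho^{-2n}$, each $X_j$ takes at most $2^{S'}$ values, where $S'=S+CL$. We write $P_j(\omega)$ for the law of $X_j$ on $F_{\omega,D}$, suppressing $D$.

LEMMA 3.2.3. Let $\omega$, $s=(a,b,e)$ and $D$ be as in the basic experiment, and let $\tilde b$ be independent and uniform in $A$. There is a bit $\tilde e$, determined by $(\omega,s,\tilde b)$, such that $\tilde s=(a,\tilde b,\tilde e)$ satisfies, for every $j$,

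$$E\|P_j(\omega+s)-P_j(\omega+\tilde s)\|\le\delta:=CW\rho^{2-n}\sqrt{mS'}.$$

The same statement holds for $\omega-s$ and $\omega-\tilde s$ when $\omega$ is drawn from $\mu_{z'}$.

Proof. We first bound the effect of one move. For any fixed configuration $\zeta$, put

$$I(\zeta,M)=E\big[\|\partial P_j(\zeta)/\partial\tau_M\|;\ M\in D\big].$$

By Lemma 2.2, the sum of $I(\zeta,M)$ over the moves whose blocks lie in $\mathcal T$ is at most $CW\sqrt{mS'}$. For a block $B$, let $I(\zeta,B)$ be the sum over the moves whose blocks share a cell with $B$. Then

$$\sum_BI(\zeta,B)\le CW\sqrt{mS'}, \tag{3.2.4}$$

where $B$ runs over the blocks which contain a vertex of some path $\gamma(a,b)$.

Deleting a move $M$ from $D$ has the same effect on the field as setting $\tau_M=0$. It therefore changes $P_j(\zeta)$ by at most $I(\zeta,M)$ in expectation. All sets of moves are equally likely, so after the deletion the law of the decoration is at most twice that of $D$.

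Delete one by one the moves whose blocks share a cell with $B$. Their number is bounded. We obtain a decoration $D^\circ$ whose law is at most $C$ times that of $D$, and the expected change of $P_j(\zeta)$ is at most $CI(\zeta,B)$.

Now let $M$ be a move in $B$ allowed at $\zeta$. Adding $M$ to $D^\circ$ and increasing $\tau_M$ from 0 to 1 turns $F_{\zeta,D^\circ}$ into $F_{M\zeta,D^\circ}$. Again because the sets of moves are equally likely, the expected change of $P_j$ is at most $CI(\zeta,M)$. Finally we restore the deleted moves. Altogether,

$$E_D\|P_j(\zeta)-P_j(M\zeta)\|\le C\big(I(\zeta,B)+I(M\zeta,B)\big). \tag{3.2.5}$$

Next we reroute the path by allowed moves. Go from $b$ to $\tilde b$ along $[b,\tilde b]$, and consider one step from $b'$ to $b'+u$, where $u$ is a signed unit vector. As a flow, $\gamma(a,b'+u)$ is obtained from $\gamma(a,b')$ by translating a subpath by $u$ and adding two connecting edges. This subpath lies between $z+a$ and $z'+a$.

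Let a marker walk along $\gamma(a,b')$ from $z+a$ to $z'+a$ and back. On the way out, translate each edge of the subpath as the marker crosses it. This adds the boundary of the square spanned by the edge and $u$, or nothing if they are parallel.

Throughout we keep all bits as in $\omega+s$, except possibly at the marker. When the marker crosses an edge, we restore the bit at its old position. We flip the bit at its new position if this is needed to make the move allowed, which is possible by (3.1.1). After the last step the marker is at $z+a$, so the configuration is $\omega+\tilde s$ for some $\tilde e$.

The sequence of blocks used depends only on $(a,b,\tilde b)$. Given $s$ and $\tilde b$, each intermediate configuration arises from $\omega$ by adding a fixed path with at most $10n$ segments and flipping one of two fixed sets of bits. By Lemma 3.1.1 its law is at most $4\mu_{z'}$. Let $\nu(B)$ be the expected number of moves made in $B$. By (3.2.5), the total expected change is at most

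$$C\sum_B\nu(B)\,E_{\zeta\sim\mu_{z'}}I(\zeta,B).$$

It remains to bound $\nu(B)$. For independent uniform $a$ and $b'$, each segment of $\gamma(a,b')$ between $z+a$ and $z'+a$ has $n-1$ independent transverse coordinates, each uniform on $\rho$ values. So this part of the path visits a given block with probability at most $C\rho^{1-n}$, and it does so at most a bounded number of times.

Every point of $[b,\tilde b]$ has the form $(\tilde b_1,\dots,\tilde b_{i-1},t,b_{i+1},\dots,b_n)$. Summing the laws of these points over all $i$ and all $t\in\{0,\dots,\rho-1\}$ gives $n\rho$ times the uniform law on $A$. Hence $\nu(B)\le C\rho^{2-n}$, and (3.2.4) proves the first statement. The second follows by reversing the signs of the flows and exchanging $\mu_z$ and $\mu_{z'}$. □

### 3.3. Comparing the Two Runs

In the basic experiment let $p_j=P_j(\omega)$ and $p_j'=P_j(\omega')$. We measure their similarity by

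$$\Psi_j=E\sum_q\frac{p_j(q)p_j'(q)}{p_j(q)+p_j'(q)}=\frac12-\frac14E\sum_q\frac{(p_j(q)-p'_j(q))^2}{p_j(q)+p'_j(q)},$$

omitting terms with denominator zero. We have $\Psi_0=1/2$. Lemma 3.2.2 gives $E\|p_J-p_J'\|\ge1$, so the Cauchy–Schwarz inequality yields

$$\Psi_J\le3/8. \tag{3.3.1}$$

*Stage $j$* consists of the queries between $X_j$ and $X_{j+1}$. At most $\Delta$ of them are in $\mathcal T$. Hence, whatever these queries are, the fraction of $b\in A$ for which one of them is near $\Gamma_b$ is at most

$$h:=C\Delta\rho^{1-n}.$$

The next lemma shows that meeting the body costs only $h^2$ per stage rather than $h$, apart from the error $\delta$.

LEMMA 3.3.1. $\Psi_J\ge\frac12-0.03-J(128h^2+16\delta)$.

Proof. Let $u_j=p_j'/(p_j+p_j')$. Write $E_0$ and $E_1$ for expectation over the basic experiment together with a run on $\omega$ and on $\omega'$, respectively. Fix $j$, and put $U=u_j(X_j)$ and $d=u_{j+1}(X_{j+1})-U$. Then $|d|\le1$ and $\Psi_j=E_0U^2+E_1(1-U)^2$. Therefore

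$$\Psi_{j+1}-\Psi_j=E_0d^2+E_1d^2+2E_0[Ud]-2E_1[(1-U)d].$$

Let $H$ be the event that a query of stage $j$ is near $\gamma(a,b)$. By (3.1.2), given $(\omega,s,D)$ and $X_j$, the probability of avoiding $H$ and reaching any given value of $X_{j+1}$ is the same for both runs. Moreover $p_ju_j=p_j'(1-u_j)$. So the last two terms cancel outside $H$, and

$$\Psi_{j+1}-\Psi_j\ge\sum_{i=0,1}\big(E_id^2-2E_i[\,|d|;H\,]\big). \tag{3.3.2}$$

Write $H=H'\cup H''$, where $H'$ refers to the body and $H''$ to the ends.

The run on $\omega$ is independent of $s$. The probability of $H''$ is thus at most the expected sum of $w_z+w_{z'}$ over the stage. By the alarm rule, these probabilities add up over all stages to at most $2/400$. By (3.2.3), the corresponding sum for $\omega'$ is at most $4/400$. The total loss due to $H''$ in (3.3.2) is therefore at most $0.03$.

For $H'$, consider first $E_0$. With $\omega$, $D$ and the run fixed, regard $d$ as a function $d(s)$. For $p>0$ and $p',p''\ge0$ we have

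$$p\left|\frac{p'}{p+p'}-\frac{p''}{p+p''}\right|\le|p'-p''|.$$

Lemma 3.2.3, applied to $j$ and $j+1$, now gives $E_0|d(s)-d(\tilde s)|\le2\delta$. Also

$$|d(\tilde s)|\le|d(a,\tilde b,0)|+|d(a,\tilde b,1)|.$$

The right side does not depend on $b$. Given the run, $H'$ depends only on $b$ and has probability at most $h$. Hence

$$E_0[\,|d|;H'\,]\le2\delta+2hE_0|d|.$$

For $E_1$ we use the same argument under the product law of (3.2.3). We keep $\omega'$ fixed, write $\omega=\omega'-s$, and apply the second statement of Lemma 3.2.3. Changing to the product law and back gives

$$E_1[\,|d|;H'\,]\le4\delta+8hE_1|d|.$$

For both values of $i$ it follows that

$$E_id^2-2E_i[\,|d|;H'\,]\ge E_i\big(d^2-16h|d|\big)-8\delta\ge-64h^2-8\delta.$$

Summing (3.3.2) over the stages proves the lemma. □

THEOREM 3.3.2. Let $n\ge4$ and let $K$ be an $n$-dimensional polytope. For all sufficiently small $\epsilon$, every $(S,T)$-algorithm which solves the problem satisfies

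$$T\ge L^{-C}\,\epsilon^{-(n+1)}\max\big\{1,\ (\epsilon^{-(n-3)}/S)^{1/(n+2)}\big\}.$$

Proof. We claim that

$$\kappa^{n+2}\ge cN^{n-3}/(W^2S'). \tag{3.3.3}$$

If $\Delta=0$, then (3.2.2) gives $\kappa^n\ge cN^{n-1}$, which implies the claim.

Suppose $\Delta\ge1$. Since $J\le3m/\Delta$, we have $Jh^2\le C\kappa\Delta\rho^{1-n}\le Cc_2$. Choose $c_2$ so that $128Jh^2\le0.03$. Then (3.3.1) and Lemma 3.3.1 give $J\delta\ge c$. On the other hand,

$$J\le C\kappa^2,\qquad\delta^2\le CW^2S'\kappa\rho^{3-n},\qquad\rho\ge cN/\kappa.$$

Together these prove (3.3.3).

By Lemmas 3.1.2 and 3.2.1, $T\ge c\epsilon^{-2}\kappa N^{n-1}$. It remains to use $\kappa\ge1$, (3.3.3), $S'\le CLS$, and the fact that $N$ is of order $1/(\epsilon L^6)$. □

For polylogarithmic $S$ the theorem gives $T=\tilde\Omega(\epsilon^{-(n+2)+5/(n+2)})$. This covers stochastic approximation schemes which keep a fixed number of vectors, and pivoting algorithms which keep only the current simplex, whenever their numbers have polylogarithmically many bits.

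## 4. An Algorithm Attaining the Memory Bound

In this section $n\ge2$. The algorithm is a subdivision search guided by the degree, as in [5]. It does not store labels, so it may give one vertex different labels at different visits. We show how to recover the total error caused by these inconsistencies from a small number of running sums.

Let $\pi$ be the projection onto $K$, and consider the normal map [16]

$$\phi(x)=f(\pi x)-(x-\pi x).$$

It is 2-Lipschitz, and an oracle for $f$ provides one for $\phi$. Since $x-\pi x\in K^*_{\pi x}$, the point $\pi x$ is $\epsilon$-stationary whenever $\|\phi(x)\|\le\epsilon$.

Put $\eta=\epsilon/(10\sqrt n)$. Take a cube $[-R,R]^n$ so large that $\phi_i\ge1$ on $x_i=-R$ and $\phi_i\le-1$ on $x_i=R$. Divide it into $N^n$ cells, where $N$ is now a power of two of order $1/\epsilon$. Take $N\ge1/\epsilon$ large enough that each $\phi_i$ varies by at most $\eta$ on a cell. We use the Freudenthal triangulation of this grid and measure sides of cubes in cells.

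A *variable* is a pair $\alpha=(x,i)$ of a grid point and a coordinate. A family of bits $\beta_\alpha$ is *admissible* if

$$\beta_\alpha=1\ \Rightarrow\ \phi_i(x)\ge-2\eta,\qquad\beta_\alpha=0\ \Rightarrow\ \phi_i(x)\le2\eta.$$

The label of $x$ is the least $i$ with $\beta_{(x,i)}=1$, or $0$ if there is none. An $n$-simplex is *complete* if it carries all the labels $0,\dots,n$. For admissible bits, $\|\phi\|_\infty\le3\eta$ at every vertex of a complete simplex. By Kuhn's cubical Sperner lemma [12], the number of complete simplices is odd.

Let $B$ be a dyadic cube of the grid. For an $(n-1)$-simplex $\sigma$ of $\partial B$, let $k_\sigma(\beta)$ be $\pm1$, according to orientation, if $\sigma$ has the labels $1,\dots,n$, and $0$ otherwise. By the usual cancellation of interior facets,

$$\deg B=\sum_{\sigma\subset\partial B}k_\sigma(\beta) \tag{4.1}$$

is the signed number of complete simplices in $B$.

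Call $B$ *clear* if $\|\phi\|_\infty>3\eta$ at all grid points of $\partial B$. For a clear cube, (4.1) has the same value for all admissible $\beta$. Indeed, interior bits do not occur in the sum, and a change of a boundary bit affects only simplices which are incomplete both before and after it. A clear cell has degree zero.

We estimate values by medians of $O(L)$ sample means. An estimate of $\phi(x)/\eta$ to accuracy $t\le1$ takes $O(L\epsilon^{-2}t^{-2})$ evaluations, and its failure probability can be made smaller than any fixed power of $\epsilon$. All accuracies used below are bounded below by a fixed power of $\epsilon$. We may therefore round all numbers to $O(L)$ bits, and give up in the unlikely event of overflow. One estimate then uses $O(L^2)$ bits.

LEMMA 4.1. The degree of a clear cube $B$ of side $\ell$ can be computed with $O(L^2(1+\ell^{\,n-3}))$ bits, an expected number $O(L^4\epsilon^{-2}\ell^{\,n-1})$ of evaluations, and failure probability at most $\epsilon^{n+1}$.

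Proof. Let $P$ be a prime whose size is a sufficiently large fixed power of $1/\epsilon$. Using $O(L)$ stored random bits, choose pairwise independent thresholds $\theta_\alpha$, each uniform on $P$ equally spaced points of $[-1,1]$. Put $y_\alpha=\phi_i(x)/\eta-\theta_\alpha$, and let $\beta_\alpha=1$ exactly when $y_\alpha>0$. These bits are admissible, and they remain so when a bit with $|y_\alpha|<1$ is flipped.

Two variables are *neighbours* if their grid points belong to a common cell. Each variable is its own neighbour. Let $r_\alpha$ be the minimum of 1 and the second smallest value of $|y_{\alpha'}|$ among the neighbours $\alpha'$ of $\alpha$. By pairwise independence, $\Pr(r_\alpha\le t)\le Ct^2$ for $t\ge1/P$. So, except with negligible probability, all $r_\alpha$ exceed $1/P$. Moreover

$$E[r_\alpha^{-2};\ r_\alpha>1/P]\le CL. \tag{4.2}$$

Call $\alpha$ *critical* if $|y_\alpha|<r_\alpha$. Such a variable is the unique minimizer of $|y|$ among its neighbours. Hence no simplex has two critical variables.

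For a variable $\alpha=(x,i)$ with $x\in\partial B$, let $Q_\alpha$ be the smallest dyadic subcube of $B$ containing all cells of $B$ incident to $x$. Let $\ell_\alpha$ be its side. If $\ell_\alpha>1$, then $x$ lies both on $\partial B$ and on a middle hyperplane of $Q_\alpha$. So a dyadic cube $Q'$ of side $t$ equals $Q_\alpha$ for only $O(t^{n-2})$ variables. Divide these, by a fixed rule, into $O(1+t^{n-3})$ *groups* of at most $t$ variables each.

A *probe* of $\alpha$ estimates the values $y$ of all its neighbours to accuracy $\lambda_\alpha r_\alpha$, where $\lambda_\alpha=(C_2L\ell_\alpha)^{-1/2}$ and $C_2$ is large. To do so, it first finds $r_\alpha$ within a constant factor by successively halving the tolerance. It gives up if the tolerance falls below a small multiple of $1/P$. From the estimates $\tilde y_\alpha$ and $\tilde r_\alpha$ it returns

$$\tilde\beta_\alpha=\mathbf 1[\tilde y_\alpha>0],\qquad\chi_\alpha=\text{the point of }[0,1]\text{ nearest to }\tfrac12+\tilde y_\alpha/\tilde r_\alpha.$$

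Suppose that the estimates have the stated accuracy. If $\alpha$ is not critical, then $\chi_\alpha=\tilde\beta_\alpha=\beta_\alpha$. If $\alpha$ is critical, then $\chi_\alpha$ lies in an interval of length $6\lambda_\alpha$ determined by $y_\alpha/r_\alpha$. By (4.2), a probe costs $O(L^3\epsilon^{-2}\ell_\alpha)$ evaluations in expectation.

The algorithm visits the cells of $B$ which meet $\partial B$ in depth-first dyadic order. For each simplex $\sigma\subset\partial B$ in the current cell it does the following.

(1) Probe all variables of $\sigma$ afresh, obtaining $\tilde\beta^\sigma_\alpha$ and $\chi^\sigma_\alpha$.

(2) Add $k_\sigma(\tilde\beta^\sigma)$ to a running total.

(3) For each variable $\alpha$ of $\sigma$, add $(\tilde\beta_\alpha^\sigma-\chi_\alpha^\sigma)\,d_{\sigma\alpha}$ to a sum kept for the group of $\alpha$. Here $d_{\sigma\alpha}$ is the increase in $k_\sigma$ when bit $\alpha$ changes from 0 to 1, the other bits being those of $\tilde\beta^\sigma$.

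On leaving a dyadic cube, the algorithm rounds the sum of each of its groups to the nearest integer. It subtracts these integers from the total and erases the sums.

We show that the final total is $\deg B$ with high probability. Assume that all estimates are accurate. If $\alpha$ is critical, the other bits of a simplex containing it are correct. Thus $d_{\sigma\alpha}$ takes the value determined by the true bits $\beta$. Since flipping $\beta_\alpha$ preserves admissibility and $B$ is clear,

$$\sum_\sigma d_{\sigma\alpha}=0. \tag{4.3}$$

For a group $G$ define

$$e_G=\sum_{\alpha,\sigma}\tilde\beta_\alpha^\sigma d_{\sigma\alpha},\qquad z_G=\sum_{\alpha,\sigma}\chi_\alpha^\sigma d_{\sigma\alpha},$$

where $\alpha$ runs over the critical variables of $G$. Each simplex has at most one critical variable, so (4.3) gives

$$\sum_\sigma k_\sigma(\tilde\beta^\sigma)=\deg B+\sum_Ge_G.$$

The number $e_G$ is an integer, and the sum kept for $G$ is $e_G-z_G$. It therefore suffices to prove $|z_G|<1/2$.

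Fix the thresholds. For the analysis, clip each $\chi^\sigma_\alpha$ to its interval of length $6\lambda_\alpha$ and give the $d_{\sigma\alpha}$ their true values. This changes nothing when the estimates are accurate. The clipped variables are independent, and for fixed $\alpha$ they are identically distributed. By (4.3), $z_G$ has mean zero, even if the probes are biased.

If $G$ belongs to a cube of side $t$, then $z_G$ has $O(t)$ terms, each with range $O((C_2Lt)^{-1/2})$. Hoeffding's inequality gives $\Pr(|z_G|\ge1/2)\le2e^{-cC_2L}$. A union bound over the groups proves correctness.

At any moment, sums are kept only for the $O(L)$ dyadic cubes containing the current cell. Each sum needs $O(L)$ bits, which gives the memory bound.

Finally, $O((\ell/t)^{n-1})$ dyadic cubes of side $t$ meet $\partial B$, and each variable is probed a bounded number of times. The expected number of evaluations is therefore at most

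$$\sum_{t=1,2,4,\dots,\ell}C(\ell/t)^{n-1}\,t^{n-2}\,L^3\epsilon^{-2}t=O(L^4\epsilon^{-2}\ell^{\,n-1}).\qquad\square$$

THEOREM 4.2. Let $n\ge2$, let $K$ be an $n$-dimensional polytope, and let $1\le\ell\le1/\epsilon$. The problem is solved by an $(S,T)$-algorithm with

$$S=O\big(L^2(1+\ell^{\,n-3})\big),\qquad T=O\big(L^4\epsilon^{-(n+2)}/\ell\big).$$

Proof. Round $\ell$ down to a power of two. To *examine* a dyadic cube, first estimate $\phi$ to accuracy $\eta$ at each grid point $x$ of its boundary. If an estimate has maximum norm at most $4\eta$, stop and output $\pi x$, which is $\epsilon$-stationary. Otherwise the cube is clear, and we compute its degree by Lemma 4.1 with fresh thresholds.

Examine the $(N/\ell)^n$ dyadic cubes of side $\ell$ in turn. Their degrees add up to an odd number, so either we stop or we find a cube of nonzero degree. Examine its $2^n$ children, and continue with a child of nonzero degree. Since a clear cell has degree zero, this process must stop with an output.

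The expected number of evaluations is $O((N/\ell)^nL^4\epsilon^{-2}\ell^{\,n-1})$. Give up when ten times this bound is reached. By Markov's inequality and a union bound, the success probability is at least $2/3$. □

Taking $\ell=1/\epsilon$, we obtain $\tilde O(\epsilon^{-(n+1)})$ evaluations with $O(L^2)$ bits for $n=2,3$, and with $\tilde O(\epsilon^{-(n-3)})$ bits for $n\ge4$. In the latter case, Theorem 3.3.2 shows that no algorithm uses fewer evaluations, and that no algorithm with this number of evaluations uses less memory, apart from powers of $L$.
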